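# WHICH LEAST-SQUARES FORMULATIONS OF THE ELASTICITY IMAGING INVERSE PROBLEM IN AN INCOMPRESSIBLE MEDIUM ARE CONVEX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shear modulus of an incompressible body can be sought from one static experiment by minimizing the output least-squares (OLS), the modified output least-squares (MOLS), or the energy output least-squares (EOLS) functional. The MOLS is convex, and we ask which other objectives are. In two and three dimensions, we consider sums of a linear integral of the modulus, a continuous quadratic form in the displacement and the stress, and a $C^2$ function of a compact observation. If such an objective is convex on one ball of $L^\infty$, however small, then on that ball it equals its linear term plus a function of the potential energy. Weak* lower semicontinuity or monotonicity forces the same conclusion. A convex objective that is stationary at the true modulus is a nonnegative multiple of the MOLS plus a function of the energy. When part of the boundary is clamped, we deduce that the OLS is convex on no ball of $L^\infty$, whatever the data, and that the EOLS is convex on some ball if and only if the measured displacement is divergence free.

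**Keywords.** Saddle point problems; Parameter identification; Convexity; Laminates; Elasticity imaging.

## 1. INTRODUCTION

Tumors are often stiffer than the surrounding tissue. Elasticity imaging locates them by deforming the tissue, measuring the interior displacement, and inferring the shear modulus $\mu$. With $\ell=2\mu$, the displacement $u$ and the pressure $p$ of an incompressible body satisfy

$$-\nabla\cdot\sigma=f_0,\qquad \sigma=\ell\,\varepsilon(u)+pI,\qquad \operatorname{div}u=0\quad\text{in }\Omega. \tag{1.1}$$

Here $\varepsilon(u)$ is the symmetric gradient. The displacement is prescribed on a part $\Gamma_1$ of the boundary, and the traction on the remaining part $\Gamma_2$.

Babaniyi, Jadamba, Khan, Richards, Sama, and Tammer [2] compare three objectives for this inverse problem: the OLS, the MOLS, and the EOLS. They prove that the MOLS is convex and describe the other two as nonconvex in general. This raises two questions. Could another choice of norms, weights, or couplings give a fourth, convex, formulation? And for exactly which data are the OLS and the EOLS convex, at least locally?

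The positive results that we know concern particular functionals. For convex energy functionals in scalar and abstract problems see [8, 14], and for their saddle point versions see [5, 13]. The closest negative results come from optimal design. Murat [16] gave examples without minimizers. Recently, Buttazzo, Casado-Díaz, and Maestre [3] proved nonexistence for a particular small perturbation of the compliance on a ball. They use the optimality conditions of [17], which force the gradients of the state and the adjoint state to be parallel at a minimizer. We know of no earlier classification of the convex objectives.

### 1.1. Main contributions

We work with one nontrivial experiment and with the *output functionals* of Definition 2.1. They include every continuous quadratic functional of $(u,\sigma)\in H^1\times L^2$, local or not.

1. An output functional that is convex, weak* lower semicontinuous, or monotone on a ball of $L^\infty$ is there a function of the potential energy, apart from its linear term (Theorem 5.1). For analytic functions of a compact observation, convexity on a ball of a smoother space such as $H^2$ suffices (Theorem 5.2).
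2. An output functional that is convex on such a ball of $L^\infty$ and stationary at the true modulus is a nonnegative multiple of the MOLS plus a function of the energy. For pure force loading and for pure displacement loading, we list the convex output functionals exactly (Theorem 5.3).
3. If part of the boundary is clamped, the OLS is convex on no ball of $L^\infty$. The EOLS is convex on some ball only for divergence-free data, and then it equals the MOLS (Theorems 6.1 and 6.2). For $L^2$ displacement data, the OLS is also convex on no ball of $H^2$. Thus the local convexity assumed in [11] fails for this problem in that setting.

Several loads and finite-dimensional sets of moduli, as in [10], are not covered. Neither is the equation error functional [4], which is quadratic in $\ell$ and does not use the solution map.

The proof inserts nested dilute laminates into the modulus. They act on the strain and the adjoint field through a Lie group. Convexity forces the two fields to be parallel, after we subtract a functional that vanishes on all states. The symmetry of the Hessian then makes their ratio constant in space. The lamination formulas are classical [1, 15], and testing with small oscillations follows the idea of [18]. Nested laminates are used to distort fields in [6], and differences of the projections $\Pi_\xi$ below play a central role in the theory of exact relations [9].

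The paper has six sections. Section 2 formulates the problem, and Section 3 studies oscillating and localized perturbations. Section 4 aligns the adjoint field with the strain. Section 5 contains the classification, and Section 6 treats the EOLS and the OLS.

## 2. INVERSE PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $\Gamma_1\subset\partial\Omega$ be nonempty and relatively open, and assume that $\Gamma_2=\partial\Omega\setminus\Gamma_1$ has nonempty interior. We write $H^1=H^1(\Omega;\mathbb R^d)$ and

$$V=\{v\in H^1: v=0\text{ on }\Gamma_1\},\qquad V_0=\{v\in V:\operatorname{div}v=0\},\qquad Q=L^2(\Omega),$$

$$a(\ell,u,v)=\int_\Omega\ell\,\varepsilon(u):\varepsilon(v),\qquad b(v,q)=\int_\Omega q\operatorname{div}v .$$

Fix $f\in(H^1)^*$ and a divergence-free $u_D\in H^1$. For $\ell$ in $\mathcal P=\{\ell\in L^\infty(\Omega):\operatorname{ess\,inf}\ell>0\}$, consider the problem of finding $(u,p)\in(u_D+V_0)\times Q$ such that

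$$a(\ell,u,v)+b(v,p)=f(v)\quad\text{for every }v\in V. \tag{2.1}$$

It is well posed, by Korn's inequality and the surjectivity of $\operatorname{div}:V\to Q$; see [7].

Let $\mathbb S$ be the space of trace-free symmetric matrices, and let $\mathcal H=L^2(\Omega;\mathbb S)$, with inner product $\langle\cdot,\cdot\rangle$. The strain is $e(\ell)=\varepsilon(u)\in\mathcal H$, and the state is

$$U(\ell)=(u,\sigma)\in X:=H^1\times L^2(\Omega;\mathbb R^{d\times d}_{\rm sym}),\qquad \sigma=\ell e+pI.$$

We assume that $e(1)\neq0$. Then $e(\ell)\ne0$ for every $\ell$, because a solution with zero strain solves (2.1) for all moduli.

Unless another space is named, a *ball* is a set $A=\{\ell:\|\ell-\ell_0\|_\infty<r\}$ with $0<r<\operatorname{ess\,inf}\ell_0$. It is *small* if $3r<\operatorname{ess\,inf}\ell_0$. For $Z,Z'\in\mathbb S$, the equation $Z\wedge Z'=0$ means that $Z$ and $Z'$ are linearly dependent.

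Twice the potential energy is the concave function

$$E(\ell)=\min_{v\in u_D+V_0}\big[a(\ell,v,v)-2f(v)\big]=\int_\Omega\sigma:\varepsilon(u_D)-f(u)-f(u_D). \tag{2.2}$$

For data $(\bar z,\hat z)$, the objectives of [2] are

$$J_O=\tfrac12\|u-\bar z\|_{\mathbb V}^2+\tfrac\gamma2\|p-\hat z\|_{\mathbb Q}^2,\qquad J_E=\tfrac12a(\ell,u-\bar z,u-\bar z),\qquad J_M=J_E+b(u-\bar z,p-\hat z).$$

In $J_O$, the spaces $H^1$ and $Q$ are continuously embedded in Hilbert spaces $\mathbb V$ and $\mathbb Q$, and we allow any $\gamma\ge0$. In $J_E$ and $J_M$, the data lie in $(u_D+V)\times Q$. Testing (2.1) with $u-\bar z$ gives

$$J_M=\tfrac12a(\ell,\bar z,\bar z)-\tfrac12E(\ell)-f(\bar z)+b(\bar z,\hat z),\qquad J_E=J_M+b(\bar z,p-\hat z). \tag{2.3}$$

This displays the known convexity of $J_M$. It also shows that all three objectives belong to the following class.

**Definition 2.1.** An *output functional* is a map

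$$J(\ell)=\int_\Omega\rho\,\ell+\Phi(U(\ell)),\qquad \Phi(U)=\tfrac12(K_0U,U)_X+\Psi(RU).$$

Here $\rho\in L^1(\Omega)$, $K_0$ is a bounded self-adjoint operator on $X$, $R$ is a compact linear map from $X$ into a Banach space $Y$, and $\Psi\in C^2(Y)$.

For $P\in\mathcal H$, let $T_\ell P=(v,\tau)\in X$ be determined by

$$v\in V_0,\qquad \tau=\ell\varepsilon(v)+P+qI\ \text{ with }q\in Q,\qquad \int_\Omega\tau:\varepsilon(\phi)=0\ \text{ for every }\phi\in V, \tag{2.4}$$

and put $G_\ell P=-\varepsilon(v)$. Thus $G_\ell P$ is the element of $\mathcal Z=\varepsilon(V_0)$ with $\ell G_\ell P-P\perp\mathcal Z$. The operator $G_\ell$ is self-adjoint and nonnegative, and $\|G_\ell\|\le1/\operatorname{ess\,inf}\ell$. Define the *adjoint field* $W$ and a self-adjoint operator $K$ by

$$W(\ell)=T_\ell^*D\Phi(U(\ell))\in\mathcal H,\qquad K(\ell)=T_\ell^*D^2\Phi(U(\ell))T_\ell .$$

Both are bounded on balls, since $R$ is compact. We omit the argument $\ell$ when it is clear.

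**Lemma 2.1.** *If $\ell,\ell+k\in\mathcal P$, then*

$$(I+G_\ell k)\,e(\ell+k)=e(\ell),\qquad U(\ell+k)=U(\ell)+T_\ell\big(k\,e(\ell+k)\big),\qquad T_\ell=T_{\ell+k}(I+kG_\ell). \tag{2.5}$$

*The maps $e,U,T,G$ are analytic on $\mathcal P$. The maps $U,W,J$ are continuous along a.e. convergent sequences with common positive lower and upper bounds. Moreover $J$ is $C^2$, $DE(\ell)h=\langle he,e\rangle$, and*

$$DJ(\ell)h=\int_\Omega\rho h+\langle he,W\rangle,\qquad D^2J(\ell)(h,h)=\langle K(he),he\rangle-2\langle G(he),hW\rangle. \tag{2.6}$$

*Proof.* The first two identities follow by subtracting the state equations. The third follows from $\ell\varepsilon(v)+P=(\ell+k)\varepsilon(v)+(I+kG_\ell)P$. A Neumann series gives analyticity, together with $DU\,h=T(he)$ and $D^2U(h,h)=-2T(hG(he))$. This yields (2.6). For the affine functional of $U$ in (2.2), equations (2.1) and (2.4) give $W=e$.

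Exchanging the two moduli in (2.5) gives $U(\ell+k)-U(\ell)=T_{\ell+k}(ke(\ell))$ and $T^*_{\ell+k}=(I-G_{\ell+k}k)T_\ell^*$. The continuity statement follows by dominated convergence. □

## 3. OSCILLATING AND LOCALIZED PERTURBATIONS

### 3.1. Oscillating perturbations

Write $\xi\odot\nu=\frac12(\xi\otimes\nu+\nu\otimes\xi)$. For a unit vector $\xi$, the orthogonal projection of $\mathbb S$ onto $\{\xi\odot\nu:\nu\perp\xi\}$ is

$$\Pi_\xi Z=2\,\xi\odot\big(Z\xi-(Z\xi\cdot\xi)\xi\big).$$

Its kernel consists of the matrices having $\xi$ as an eigenvector. Put $\Pi_\xi^\perp=I-\Pi_\xi$ and $M_\xi(s)=\Pi_\xi^\perp+s\Pi_\xi$. Fix a countable dense set $\Xi$ of unit vectors.

**Lemma 3.1.** *The projections $\Pi_\xi$, $\xi\in\Xi$, span the symmetric operators on $\mathbb S$. Their differences span the trace-free symmetric operators.*

*Proof.* Let $D$ be symmetric with $\operatorname{tr}(D\Pi_\xi)=0$ on $\Xi$, and hence for all $\xi$. We show that $D=0$. If $d=2$, the $\Pi_\xi$ are all the rank-one orthogonal projections, and this is clear.

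If $d=3$, put $g(Z)=DZ:Z$. For every orthonormal frame and all distinct $i,j,k$, we have $g(\xi_i\odot\xi_j)+g(\xi_i\odot\xi_k)=0$. These three equations force $g(\xi_i\odot\xi_j)=0$. So $g$ vanishes on every matrix with eigenvalues $\lambda,-\lambda,0$. In any frame, such matrices fill three distinct lines in the plane of trace-free diagonal matrices. Hence $g$ vanishes on that plane, and $D=0$.

The second assertion follows because all the $\Pi_\xi$ have the same trace. □

Let $m_\zeta(x)=\exp(i\zeta\cdot x)$. For a bounded operator $C$ on the complexification of $\mathcal H$, put $C^\zeta=m_{-\zeta}Cm_\zeta$. We write $\zeta\to\infty_\xi$ if $|\zeta|\to\infty$ and the distance from $\zeta/|\zeta|$ to $\{\xi,-\xi\}$ tends to zero.

**Lemma 3.2.** *As $\zeta\to\infty_\xi$, we have $G_\ell^\zeta\to\ell^{-1}\Pi_\xi$ strongly.*

*Proof.* Let $Z=\xi\odot\nu$, where $\nu\perp\xi$ is a smooth compactly supported field. With the appropriate sign, $v_\zeta=\pm m_\zeta\nu/(i|\zeta|)$ satisfies $\varepsilon(v_\zeta)-m_\zeta Z\to0$ and $\operatorname{div}v_\zeta\to0$ in $L^2$. Correcting $v_\zeta$ by a bounded right inverse of the divergence, we obtain $\operatorname{dist}(m_\zeta Z,\mathcal Z)\to0$. By density this holds for every $Z\in\Pi_\xi\mathcal H$. Since $G_\ell\,\ell$ is the identity on $\mathcal Z$, the choice $Z=\ell^{-1}\Pi_\xi P$ gives $G_\ell^\zeta\Pi_\xi P\to\ell^{-1}\Pi_\xi P$.

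Now let $Z$ be smooth and compactly supported, with $Z\xi=\lambda\xi$. For $\phi\in V_0$,

$$\langle m_\zeta Z,\varepsilon(\phi)\rangle=\int_\Omega m_\zeta(Z-\lambda I):\nabla\phi .$$

The divergence of $m_\zeta(Z-\lambda I)$ is $m_\zeta r_\zeta$, with $\|r_\zeta\|_{C^1}=o(|\zeta|)$. It therefore tends to zero in $(H^1)^*$, and so $G_\ell^\zeta Z\to0$. By density this holds on $\Pi_\xi^\perp\mathcal H$. □

For an arbitrary $K_0$, the operators $K^\zeta$ need not converge, so we average them. Consider the positive normalized linear functionals on the bounded functions of $\zeta$ that extend the limit as $\zeta\to\infty_\xi$. They form a nonempty weak* compact convex set, on which the maps $\zeta\mapsto c\zeta+\zeta_0$, $c\ne0$, act. Apply the Markov–Kakutani theorem to the translations, and then to the dilations on the set of translation-invariant elements. This gives an element $\mathfrak m_\xi$ that is invariant under all these maps.

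Define the *symbol* $\mathfrak s_\xi(C)$ by

$$\langle\mathfrak s_\xi(C)P,P'\rangle=\mathfrak m_\xi\langle C^\zeta P,P'\rangle .$$

By translation invariance it commutes with every $m_\zeta$. It is therefore multiplication by a bounded matrix field. If $C$ is real and self-adjoint, this field is real and symmetric, by invariance under $\zeta\mapsto-\zeta$. Compact operators have symbol zero.

By (2.5), $T_\ell=T_1(I+(1-\ell)G_\ell)$, and by Lemma 3.2, $(I+(1-\ell)G_\ell)^\zeta\to M_\xi(1/\ell)$ strongly. Hence $K(\ell)$ and $T_\ell^*K_0T_\ell$ both have the symbol $\Sigma_\xi(x,\ell(x))$, where

$$\Sigma_\xi(x,s)=M_\xi(1/s)\;\mathfrak s_\xi(T_1^*K_0T_1)(x)\;M_\xi(1/s). \tag{3.1}$$

### 3.2. Localized perturbations

**Lemma 3.3.** *Let $F_1,F_2\subset\Omega$ be disjoint sets of positive measure, and let $n_i\in\mathcal H$ be nonzero a.e. on $F_i$. There is $h\in L^\infty$, vanishing outside $F_1$, such that $G_1(hn_1)\wedge n_2$ is not a.e. zero on $F_2$.*

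*Proof.* We first describe the kernel of $G_1$. The Fourier multiplier $\Pi_{\zeta/|\zeta|}$ is the analogue of $G_1$ on $\mathbb R^d$. It is the sum of a constant operator and a principal value convolution with a kernel $\mathcal K_0$, which is homogeneous of degree $-d$ and analytic away from $0$.

The difference between $G_1$ and the compression of this multiplier to $\Omega$ is bounded and self-adjoint. Its range consists of strains of solutions of the homogeneous Stokes system, which are biharmonic. The biharmonic fields in $\mathcal H$ form a reproducing kernel space, so the difference has a continuous kernel that is biharmonic in each variable. Thus, off the diagonal, $G_1$ has a kernel $\mathcal K(y,x)$ that is analytic in $y$, and $\mathcal K(y,x)-\mathcal K_0(y-x)$ is continuous on $\Omega\times\Omega$.

For nonzero $n,n'\in\mathbb S$, we claim that

$$n':\mathcal K_0(\cdot)\,n\not\equiv0. \tag{3.2}$$

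Otherwise $n':\Pi_\xi n$ is independent of $\xi$. By Lemma 3.1, the operator $n\otimes n'+n'\otimes n$ on $\mathbb S$ is then scalar. But it has the two distinct eigenvalues $n:n'\pm|n||n'|$.

Suppose the lemma fails. We may shrink the $F_i$ to compact sets. Put $g_x(y)=\mathcal K(y,x)n_1(x)$. For all $x$ in a subset of $F_1$ of full measure, $n_1(x)\ne0$ and $g_x\wedge n_2=0$ a.e. on $F_2$. For two such points $x,x'$, analyticity gives $g_x\wedge g_{x'}=0$ on the connected set $\Omega\setminus\{x,x'\}$.

Fix $x'$. By (3.2), $g_{x'}\not\equiv0$, so we can choose $x\neq x'$ with $g_{x'}(x)\neq0$. Letting $y\to x$ along rays shows that all values of $\mathcal K_0(\cdot)n_1(x)$ are multiples of $g_{x'}(x)$. This contradicts (3.2) for $n'\perp g_{x'}(x)$. □

**Lemma 3.4.** *The set $\mathcal P_*=\{\ell\in\mathcal P:e(\ell)\ne0\text{ a.e.}\}$ is dense in $\mathcal P$. If a segment in $\mathcal P$ has an endpoint in $\mathcal P_*$, then almost all of its points are in $\mathcal P_*$.*

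*Proof.* An $\mathcal H$-valued analytic function of finitely many real parameters has a version that is analytic in the parameters for a.e. $x$, since its local power series converge absolutely a.e. Fubini's theorem now gives the second assertion. Density follows once we know that $\mathcal P_*\neq\emptyset$.

Take two Lebesgue points $x_1\ne x_2$ of $e=e(1)$ with $e(x_i)\ne0$. Let $h_i$ be the indicator of a small Euclidean ball $O_i$ centered at $x_i$. Outside $\overline{O_i}$, the field $|O_i|^{-1}G_1(h_ie)$ is analytic. As $O_i$ shrinks, it tends to $\mathcal K(\cdot,x_i)e(x_i)$, which is not identically zero by (3.2). So for small disjoint $O_i$, the field $G_1(h_ie)$ is nonzero a.e. outside $O_i$.

Consequently $(s_1,s_2)\mapsto e(1+s_1h_1+s_2h_2)(x)$ is nonconstant for a.e. $x$. Almost every small $(s_1,s_2)$ therefore gives an element of $\mathcal P_*$. □

## 4. ALIGNMENT OF THE ADJOINT FIELD WITH THE STRAIN

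In this section, $A$ is a small ball with center $\ell_0$ and radius $r$, and $I_x=(\ell_0(x)-r,\ell_0(x)+r)$. Consider inequalities in the variables $(s,e,W)\in I_x\times\mathbb S\times\mathbb S$ of the form

$$\alpha(x,s)e:W+\beta(x,s)e:e\le\omega(x). \tag{4.1}$$

Here $\omega\in L^1$, and $\alpha,\beta$ are bounded operator fields, measurable in $x$ and continuous in $s$. We call (4.1) *valid* if, for each $\ell\in A$, it holds a.e. at $(\ell,e(\ell),W(\ell))$.

### 4.1. Dilute laminates

**Lemma 4.1.** *Let $\ell,\ell+k\in A$ and $\xi\in\Xi$. Put $M=M_\xi(\ell/(\ell+k))$ and $\Sigma=\Sigma_\xi(\cdot,\ell)$. For $0<\eta<1$ there are $e_\eta,W_\eta\in\mathcal H$, tending to $e,W$ as $\eta\to0$, with the following properties. With $P_\eta=kMe_\eta$ and $Z_\eta=kM(W_\eta+\Sigma P_\eta)$,*

$$\begin{aligned}e_\eta&=e-\eta(G-\ell^{-1}\Pi_\xi)P_\eta,\\ W_\eta&=T^*D\Phi(U+\eta TP_\eta)-\eta\Sigma P_\eta-\eta(G-\ell^{-1}\Pi_\xi)Z_\eta .\end{aligned} \tag{4.2}$$

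*Moreover, every valid inequality holds a.e. at $(\ell,e_\eta,W_\eta)$ and at $(\ell+k,\,Me_\eta,\,M(W_\eta+\Sigma P_\eta))$.*

*Proof.* Give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its probability measure, and let $\chi$ be the indicator of an arc of measure $\eta$. The laminates $\ell_{\zeta,\theta}=\ell+k\chi(\zeta\cdot x+\theta)$ belong to $A$.

On $L^2(\mathbb T;\mathcal H)$, define the unitary map $(S_\zeta P)(x,\theta)=P(x,\zeta\cdot x+\theta)$, and denote the average over $\mathbb T$ by a bar. Operators on $\mathcal H$ act for each $\theta$ separately. Then $S_\zeta^{-1}CS_\zeta$ acts on the $j$-th Fourier coefficient as $C^{j\zeta}$. Approximating $P$ by trigonometric polynomials, we obtain three facts as $\zeta\to\infty_\xi$:

- $S_\zeta^{-1}GS_\zeta P\to G^\#P:=G\bar P+\ell^{-1}\Pi_\xi(P-\bar P)$ in norm;
- $RTS_\zeta P\to RT\bar P$ in $L^2(\mathbb T;Y)$, by compactness;
- the weak $\mathfrak m_\xi$-mean of $S_\zeta^{-1}T^*K_0TS_\zeta P$ is $T^*K_0T\bar P+\Sigma(P-\bar P)$, by dilation invariance.

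Let $\tilde e_\zeta$ and $\tilde W_\zeta$ be the images under $S_\zeta^{-1}$ of $\theta\mapsto e(\ell_{\zeta,\theta})$ and $\theta\mapsto W(\ell_{\zeta,\theta})$. With $C_\zeta=I+S_\zeta^{-1}GS_\zeta\,k\chi$, the identities (2.5) read

$$C_\zeta\tilde e_\zeta=e,\qquad C_\zeta\tilde W_\zeta=S_\zeta^{-1}T^*D\Phi\big(U+TS_\zeta(k\chi\tilde e_\zeta)\big).$$

Since $A$ is small, $\|G\|\|k\|_\infty<1$. By the Neumann series, $C_\zeta^{-1}$ and its adjoint converge strongly. Hence $\tilde e_\zeta$ converges in norm to some $e^\#$. Let $W^\#$ be the weak mean of $\tilde W_\zeta$, and put $P=k\chi e^\#$. The arguments of $D\Psi$ stay in a compact set, so the three facts give

$$(I+G^\#k\chi)e^\#=e,\qquad (I+G^\#k\chi)W^\#=T^*D\Phi(U+T\bar P)+\Sigma(P-\bar P). \tag{4.3}$$

Move the averaged terms in (4.3) to the right, and note that $(I+k\ell^{-1}\Pi_\xi)^{-1}=M$. We find that $(e^\#,W^\#)$ equals a pair $(e_\eta,W_\eta)$, independent of $\theta$, where $\chi=0$. It equals $(Me_\eta,M(W_\eta+\Sigma P_\eta))$ where $\chi=1$, and (4.2) holds.

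The norms of $e^\#$ and $W^\#$ are bounded independently of $\eta$. By the Cauchy–Schwarz inequality, the averages $\eta P_\eta$ and $\eta Z_\eta$ are $O(\sqrt\eta)$. Thus $(e_\eta,W_\eta)\to(e,W)$.

Finally, a valid inequality holds a.e. at $(\ell+k\chi,\tilde e_\zeta,\tilde W_\zeta)$. Integrate it against a bounded nonnegative function on $\Omega\times\mathbb T$ and apply $\mathfrak m_\xi$. The inequality is affine in $\tilde W_\zeta$, and $\tilde e_\zeta$ converges in norm. So it holds a.e. at $(\ell+k\chi,e^\#,W^\#)$. □

For fixed $x$, a *move* in the direction $\xi\in\Xi$, from the level $s\in I_x$ to the level $s'\in I_x$, is the map

$$(s,e,W)\mapsto\big(s',\ Me,\ MW+(s'-s)M\Sigma_\xi(x,s)Me\big),\qquad M=M_\xi(s/s'). \tag{4.4}$$

By (3.1), $M\Sigma_\xi(x,s)M=\Sigma_\xi(x,s')$. It follows that the move back from $s'$ to $s$ in the same direction is the inverse of (4.4).

**Lemma 4.2.** *Let (4.1) be valid and let $\ell\in A$. For a.e. $x$, it holds at every triple obtained from $(\ell(x),e(x),W(x))$ by finitely many moves.*

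*Proof.* Let $c\in(-r,r)$ be rational. In Lemma 4.1, take $\ell+k=\ell_0+c$ and let $\eta\to0$. This shows that the inequality obtained by composing (4.1) with the move to the level $\ell_0(x)+c$ holds a.e., for every $\ell\in A$. That inequality again has the form (4.1), so it is valid. Induction covers the countably many finite sequences of such moves, and continuity covers all levels. □

Fix $x$ and $s\in I_x$. The sequences of moves that begin and end at the level $s$ form a group of linear maps of $\mathbb S\times\mathbb S$. Its closure $\mathcal G_s$ in $GL(\mathbb S\times\mathbb S)$ is a Lie group. Write $(\Lambda,N)$ for the map $(e,W)\mapsto(\Lambda e,\Lambda W+Ne)$. Then

$$[(\Lambda,N),(\Lambda',N')]=\big([\Lambda,\Lambda'],\ [\Lambda,N']+[N,\Lambda']\big).$$

Move to the level $s(1+\tau)$ in the direction $\xi'$, return in the direction $\xi$, and differentiate at $\tau=0$. This shows that the Lie algebra of $\mathcal G_s$ contains

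$$\big(\Pi_\xi-\Pi_{\xi'},\ -s(\Sigma_\xi(x,s)-\Sigma_{\xi'}(x,s))\big). \tag{4.5}$$

Let $\mathfrak g_s$ be the subalgebra generated by these elements. The trace-free symmetric operators generate $\mathfrak{sl}(\mathbb S)$. By Lemma 3.1, the first components of $\mathfrak g_s$ therefore fill $\mathfrak{sl}(\mathbb S)$.

### 4.2. Pointwise alignment

**Proposition 4.1.** *Suppose that $e:W\le\omega+C|e|^2$ is valid. There is a bounded measurable field $B$ of antisymmetric operators on $\mathbb S$ such that, a.e.,*

$$\Sigma_\xi(x,s)=-s^{-1}[B(x),\Pi_\xi]\quad(\xi\in\Xi,\ s>0),\qquad e(\ell)\wedge\big(W(\ell)-Be(\ell)\big)=0\quad(\ell\in A).$$

*Proof.* Fix $\ell\in A$ and a point $x$ at which Lemma 4.2 applies and $e(x)\neq0$. Let $s\in I_x$, and let $\mathcal O_s$ be the closure of the set of pairs reachable at the level $s$. It is invariant under $\mathcal G_s$, and the inequality holds on it. Since $SL(\mathbb S)$ is transitive on $\mathbb S\setminus\{0\}$, every nonzero $e$ is the first component of a point of $\mathcal O_s$.

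*Step 1: the structure of $\mathfrak g_s$.* Suppose that $(0,N)\in\mathfrak g_s$. If $(e,W)\in\mathcal O_s$, then $(e,W+\tau Ne)\in\mathcal O_s$ for all real $\tau$. The inequality forces $e:Ne=0$, so $N$ is antisymmetric. For trace-free symmetric $\Lambda$, we also have $(0,[\Lambda,N])\in\mathfrak g_s$. The operator $[\Lambda,N]$ is thus both antisymmetric and symmetric, hence zero. It follows that $N$ is scalar, and so $N=0$.

Therefore $\mathfrak g_s$ is the graph of a linear map $c:\mathfrak{sl}(\mathbb S)\to\mathfrak{gl}(\mathbb S)$ with

$$c([\Lambda,\Lambda'])=[\Lambda,c(\Lambda')]-[\Lambda',c(\Lambda)].$$

Whitehead's first lemma [12, Chapter III] states that every 1-cocycle of a finite-dimensional semisimple Lie algebra of characteristic zero, with values in a finite-dimensional module, is a coboundary. Hence $c(\Lambda)=[B_s,\Lambda]$ for some operator $B_s$. Both components in (4.5) are symmetric, so the symmetric part of $B_s$ commutes with every $\Pi_\xi-\Pi_{\xi'}$. That part is scalar, and we may take $B_s$ antisymmetric.

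*Step 2: alignment.* In the coordinates $(e,W_0)=(e,W-B_se)$, the element $(\Lambda,[B_s,\Lambda])$ acts as $\Lambda$ on both components. So $\mathcal O_s$ is invariant under $(e,W_0)\mapsto(Le,LW_0)$ for all $L\in SL(\mathbb S)$. If $e$ and $W_0$ were independent, we could choose $Le=e$ and $LW_0=W_0+\tau e$. Since $e:W=e:W_0$, large $\tau$ would violate the inequality. Thus $e\wedge(W-B_se)=0$ on $\mathcal O_s$.

*Step 3: independence of the level.* By (4.5), the symmetric operator

$$D_s=\Sigma_\xi(x,s)+s^{-1}[B_s,\Pi_\xi]$$

does not depend on $\xi\in\Xi$. The commutator has zero diagonal blocks with respect to $\Pi_\xi$. So by (3.1), the operators $\Pi_\xi^\perp D_s\Pi_\xi^\perp$ and $s^2\Pi_\xi D_s\Pi_\xi$ are independent of $s$. By continuity this is true for every unit vector $\xi$.

Any $Z$ in the range of $\Pi_\xi$ lies in the kernel of $\Pi_{\xi'}$, where $\xi'$ is an eigenvector of $Z$. Hence both $D_sZ:Z$ and $s^2D_sZ:Z$ are constant on $I_x$, and so they vanish. Thus $\operatorname{tr}(D_s\Pi_\xi)=0$ for all $\xi$, and $D_s=0$ by Lemma 3.1.

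Now (3.1) shows that $[B_s,\Pi_\xi]=-\Sigma_\xi(x,1)$. By Lemma 3.1, finitely many of these equations determine the antisymmetric operator $B_s$ uniquely and linearly. It is therefore independent of $s$ and $\ell$, and it is bounded and measurable in $x$. Taking $\ell\in A\cap\mathcal P_*$ defines it a.e. □

The field $B$ has a simple origin. The quadratic functional

$$\Phi_B(u,\sigma)=\int_\Omega\operatorname{dev}\sigma:B\operatorname{dev}\varepsilon(u), \tag{4.6}$$

where dev denotes the trace-free part, vanishes on every state because $\operatorname{dev}\sigma=\ell e$. By (2.4), its adjoint field is $Be$ and its operator $K$ is $GB-BG$, whose symbol is $-\ell^{-1}[B,\Pi_\xi]$. Subtracting $\Phi_B$ from $\Phi$ thus leaves $J$ unchanged and gives the hypotheses of the next proposition.

### 4.3. Constancy of the ratio

**Proposition 4.2.** *Suppose that $\Sigma_\xi=0$ for all $\xi\in\Xi$, and that $e\wedge W=0$ a.e. for all $\ell\in A$. Then, for each $\ell\in A$, there is a real number $t(\ell)$ with $W(\ell)=t(\ell)e(\ell)$.*

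*Proof.* By continuity and Lemma 3.4, it suffices to treat $\ell\in A\cap\mathcal P_*$. For such $\ell$ we have $W=te$, with a measurable function $t$.

*Step 1: differentiating the alignment.* The equation $e\wedge W=0$ is a finite family of valid inequalities, so $e_\eta\wedge W_\eta=0$ in Lemma 4.1. Put $P=kMe$. Then $P_\eta\to P$ and $Z_\eta\to tP$. On the set $\{k=0\}$, (4.2) gives, in $L^2$,

$$e_\eta=e-\eta GP+o(\eta),\qquad W_\eta=W+\eta\big(KP-G(tP)\big)+o(\eta).$$

The terms of order $\eta$ yield

$$e\wedge\big(KP-G(tP)+tGP\big)=0\quad\text{a.e. on }\{k=0\}. \tag{4.7}$$

Let $F_1,F_2$ be disjoint sets on which $|e|$, $1/|e|$, and $|t|$ are bounded. The fields $P\in L^2(F_1;\mathbb S)$ for which (4.7) holds on $F_2$ form a closed subspace. Take $k=\tau h$, with $h$ bounded and supported in $F_1$. For small $\tau$, the subspace contains

$$\tau he-\tau^2h^2(\ell+\tau h)^{-1}\Pi_\xi e .$$

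It therefore contains $he$ and $h^2\ell^{-1}\Pi_\xi e$. By Lemma 3.1, it contains $De$ for every bounded field $D$ of symmetric operators on $F_1$. So it is all of $L^2(F_1;\mathbb S)$.

*Step 2: the symmetry of $K$.* Let $P_i$ be supported in $F_i$ and pointwise orthogonal to $e$. By Step 1,

$$\langle KP_1-G(tP_1)+tGP_1,P_2\rangle=0,$$

and the same holds with the indices exchanged. Subtracting the two equations eliminates $K$ and gives

$$\langle G(tP_1),P_2\rangle=\langle GP_1,tP_2\rangle .$$

By iteration, this holds with $t$ replaced by any polynomial in $t$. If $t(F_1)$ and $t(F_2)$ lie in disjoint compact intervals, the Weierstrass approximation theorem yields

$$\langle GP_1,P_2\rangle=0. \tag{4.8}$$

*Step 3: continuation to a constant modulus.* Suppose that $t$ is not a.e. constant. Choose disjoint compact intervals $\Delta_1,\Delta_2$ such that $t$ lies in the interior of each on a set of positive measure. Put $\ell_s=(1-s)\ell+s$. By Lemma 3.4, there are $s_n\downarrow0$ such that $\ell_{s_n}\in A\cap\mathcal P_*$ and $(e,W)(\ell_{s_n})\to(e,W)(\ell)$ a.e.

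Egorov's theorem gives disjoint sets $F_1,F_2$ of positive measure with the following property. For all large $n$, the strain of $\ell_{s_n}$ is bounded above and away from zero on $F_i$, and its ratio $t$ takes values in $\Delta_i$ there. Let $B_i$ be bounded antisymmetric operator fields supported in $F_i$. By (4.8), the analytic function

$$s\mapsto\big\langle G_{\ell_s}B_1e(\ell_s),\,B_2e(\ell_s)\big\rangle$$

vanishes at $s_n$ for all large $n$. It therefore vanishes on $[0,1]$.

Near $s=1$, expand $e(\ell_s)=\sum_j(1-s)^je_j$. By Lemma 3.4, at a.e. point some $e_j$ is nonzero. Shrink $F_i$ so that the first nonzero coefficient has the same index $j_i$ throughout $F_i$. The leading term at $s=1$ gives $\langle G_1B_1e_{j_1},B_2e_{j_2}\rangle=0$. Since $B_2$ is arbitrary,

$$G_1(B_1e_{j_1})\wedge e_{j_2}=0\quad\text{a.e. on }F_2.$$

Choose a constant antisymmetric $B_0$ such that $B_0e_{j_1}\ne0$ on a subset of $F_1$ of positive measure, and take $B_1=hB_0$ with $h$ supported in that subset. This contradicts Lemma 3.3. □

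## 5. THE CONVEX OPTIMIZATION FORMULATIONS

**Theorem 5.1.** *Let $J$ be an output functional and let $A$ be a ball. Assume that one of the following holds on $A$:*

*(a) $J+\kappa\|\cdot\|_{L^2}^2$ is convex for some $\kappa\ge0$;*

*(b) the sublevel sets of $J$ are convex;*

*(c) $J+\kappa\|\cdot\|_{L^2}^2$ is sequentially weak\* lower semicontinuous for some $\kappa\ge0$;*

*(d) $J$ is monotone for the pointwise order.*

*Then there is a $C^2$ function $\varphi$ on the interval $E(A)$ such that*

$$J(\ell)=\int_\Omega\rho\,\ell+\varphi(E(\ell))\quad\text{for every }\ell\in A. \tag{5.1}$$

*Proof.* By Mazur's lemma and the continuity in Lemma 2.1, each of (a) and (b) implies (c). Assume (c). Let $h\in L^\infty$, and put $h_n=h\cos(n\xi\cdot x)$, which tends to zero weak*. Apply lower semicontinuity to $\ell+\tau h_n$. The first-order Taylor term tends to zero as $n\to\infty$, and the remainder is $o(\tau^2)$ uniformly in $n$. Hence

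$$\liminf_{n\to\infty}\big[D^2J(\ell)(h_n,h_n)+2\kappa\|h_n\|_{L^2}^2\big]\ge0.$$

By Lemma 3.2, $2\langle G(h_ne),h_nW\rangle\to\int h^2\ell^{-1}\Pi_\xi e:W$. Since $h$ is arbitrary, (2.6) gives

$$\ell^{-1}\Pi_\xi e:W\le\kappa+\tfrac12\|K\|\,|e|^2\quad\text{a.e.} \tag{5.2}$$

By continuity in $\xi$, one null set serves for all $\xi$. The average of $\Pi_\xi$ over the sphere is a positive multiple of $I$, because rotations act irreducibly on $\mathbb S$. We obtain $e:W\le\omega+C|e|^2$ for all $\ell\in A$, with $\omega$ constant. In case (d), replacing $J$ by $-J$ if necessary, (2.6) gives directly $e:W\le-\rho$.

Every point of $A$ lies in a small ball contained in $A$. There we apply Proposition 4.1, subtract (4.6), and apply Proposition 4.2. The result is

$$W(\ell)=Be(\ell)+t(\ell)e(\ell),\qquad t(\ell)\in\mathbb R. \tag{5.3}$$

Since $e:Be=0$, the functional $J_0=J-\int\rho\,\ell$ satisfies $DJ_0=t\,DE$ on $A$.

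It remains to connect the level sets of $E$. Let $\ell_1,\ell_2\in A$ have the same energy $E_0$, and choose $\delta>0$ with $\ell_-=\min(\ell_1,\ell_2)-\delta\in A$. Then $E(\ell_-)<E_0$. By concavity, $E\ge E_0$ on the segment $[\ell_1,\ell_2]$. Along the segment from $\ell_-$ to any point of $[\ell_1,\ell_2]$, the derivative of $E$ is positive, so exactly one point has energy $E_0$. By the implicit function theorem, these points form a smooth path in $A$ from $\ell_1$ to $\ell_2$. The functional $J_0$ is constant along it.

Thus $J_0=\varphi\circ E$. The function $\varphi$ is $C^2$ because $\tau\mapsto E(\ell+\tau)$ is a local diffeomorphism. □

**Remark 5.1.** Let $0<c_1<c_2$ be constants. If $J$ is convex on the smooth moduli with $c_1<\ell<c_2$, then by Lemma 2.1 it is convex on the corresponding ball. Theorem 5.1 therefore applies to smooth moduli under box constraints, however narrow.

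**Theorem 5.2.** *Assume that $K_0=0$ and that $\Psi$ is real analytic. Let $H$ be a Banach space that contains $C^\infty(\overline\Omega)$ and is continuously embedded in $L^\infty$. If $J$ is convex on an open ball of $H$ contained in $\mathcal P$, then $W(\ell)\in\mathbb R\,e(\ell)$ for all $\ell\in\mathcal P$, and (5.1) holds on every ball of $L^\infty$.*

*Proof.* Let $\ell$ be in the given ball of $H$. Then $D^2J(\ell)(h,h)\ge0$ for smooth $h$. By (2.6) and bounded a.e. approximation, this extends to $h\in L^\infty$. Now $K$ is compact, so the argument for (5.2) gives $\Pi_\xi e:W\le0$ a.e., for all $\xi$.

At such a point, let $\xi_i$ be an orthonormal eigenbasis of $e$, with eigenvalues $\lambda_i$. On the sphere, the function

$$\tfrac12\Pi_\xi e:W=\big(e\xi-(e\xi\cdot\xi)\xi\big)\cdot W\xi$$

vanishes at $\xi_i$, and so has a maximum there. Its derivative in the direction $\xi_j$ is $(\lambda_j-\lambda_i)W\xi_i\cdot\xi_j$, which must be zero. Hence the matrices $e$ and $W$ commute.

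The identity $eW=We$ extends to $\mathcal P\cap H$ by analyticity, and then to $\mathcal P$ by Lemma 2.1. On any small ball, it is a finite family of valid inequalities. Since $\Sigma_\xi=0$, Lemma 4.2 and (4.5) show that, at a.e. point, $Le$ and $LW$ commute for all $L\in SL(\mathbb S)$. But a suitable $L$ maps any independent pair to a noncommuting pair. Thus $e\wedge W=0$. Proposition 4.2 and the last part of the preceding proof complete the argument. □

**Theorem 5.3.** *Let $J$ be an output functional and let $A$ be a ball.*

*(i) Suppose that $J$ is convex on $A$ and that $DJ(\ell^\dagger)=0$ for some $\ell^\dagger\in A$. Let $J_M$ be the MOLS functional with $\bar z=u(\ell^\dagger)$. Then $J=cJ_M+\psi(E)$ on $A$, where $c\ge0$ and $\psi'(E(\ell^\dagger))=0$.*

*(ii) If $f=0$, then $J$ is convex on $A$ if and only if (5.1) holds with $\varphi$ convex and nonincreasing.*

*(iii) If $u_D=0$, then $J$ is convex on $A$ if and only if (5.1) holds with $\varphi(E)=\psi(-1/E)$, where $\psi$ is convex and nonincreasing.*

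*Proof.* Whenever (5.1) holds, $\varphi$ is $C^2$ and

$$D^2J(\ell)(h,h)=\varphi''(E)\langle he,e\rangle^2-2\varphi'(E)\langle G(he),he\rangle. \tag{5.4}$$

For $h=\cos(n\xi\cdot x)$, this tends to $-\varphi'(E)\int\ell^{-1}|\Pi_\xi e|^2$, and the integral is positive for some $\xi$. So convexity implies (5.1) with $\varphi'\le0$.

(i) Stationarity gives $\rho=-\varphi'(E(\ell^\dagger))\,|\varepsilon(\bar z)|^2$. Take $c=-2\varphi'(E(\ell^\dagger))$ and use (2.3).

(ii) Here $G(\ell e)=0$, so the choice $h=\ell$ in (5.4) gives $\varphi''\ge0$. The converse is immediate from (5.4).

(iii) Here $G(\ell e)=e$ and $\langle\ell e,e\rangle=-E>0$. The Cauchy–Schwarz inequality for $G$ gives

$$\langle he,e\rangle^2\le-E\,\langle G(he),he\rangle,$$

with equality at $h=\ell$. Given $\varphi'\le0$, the form (5.4) is therefore nonnegative exactly when $E\varphi''+2\varphi'\le0$. Finally, $\varphi'=\psi'/E^2$ and $E\varphi''+2\varphi'=\psi''/E^3$. □

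## 6. CONSEQUENCES FOR THE EOLS AND THE OLS

In this section, $u_D$ vanishes on a nonempty relatively open set $\Gamma_0\subset\Gamma_1$. This covers homogeneous Dirichlet data, and a specimen compressed against a fixed base.

**Lemma 6.1.** *Let $J=\int\rho\,\ell+cE+\Phi_1(u)+\Phi_2(p)$, where $c\in\mathbb R$ and the $\Phi_i$ are continuous polynomials of degree at most two on $H^1$ and $Q$. Let $w(\ell)\in V$ be the adjoint displacement, defined by*

$$a(\ell,w,v)=D\Phi_1(u)v\ \ (v\in V_0),\qquad b(w,q)=D\Phi_2(p)q\ \ (q\in Q). \tag{6.1}$$

*If $J$ satisfies the hypotheses of Theorem 5.1 or of Theorem 5.2, then $w(\ell)\in\mathbb R\,u(\ell)$ for all $\ell$ in some ball.*

*Proof.* Testing (2.4) with $w$ gives $W=ce-\operatorname{dev}\varepsilon(w)$. We claim that $W\in\mathbb Re$. This is part of Theorem 5.2. In the case of Theorem 5.1, we must show that $B=0$ in (5.3).

Let $P=m_\zeta Z$ in (2.4), and let $\zeta\to\infty_\xi$. If $\Pi_\xi Z=0$, Lemma 3.2 and Korn's inequality give $v\to0$ in $H^1$. If $\Pi_\xi Z=Z$, Lemma 3.2 gives $\ell\varepsilon(v)+P\to0$, so $q\to0$ in $Q$ by the surjectivity of the divergence. The Hessian of $\Phi$ has no term mixing $v$ and $q$. Hence $\Pi_\xi^\perp\Sigma_\xi\Pi_\xi=0$. By Proposition 4.1, $B$ commutes with every $\Pi_\xi$, and so $B=0$.

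Thus $\operatorname{dev}\varepsilon(w-\lambda u)=0$ for some real number $\lambda$. The field $w-\lambda u$ vanishes on $\Gamma_0$, so its extension by zero across part of $\Gamma_0$ solves the same equation. Solutions of this equation are analytic: they are holomorphic for $d=2$ and polynomial for $d=3$. Hence $w=\lambda u$. □

**Theorem 6.1.** *Let $\bar z\in u_D+V$, and let $H$ be as in Theorem 5.2. The following are equivalent:*

*(i) $\operatorname{div}\bar z=0$;*

*(ii) $J_E$ is convex on $\mathcal P$;*

*(iii) $J_E$ satisfies (a), (b), or (c) of Theorem 5.1 on some ball;*

*(iv) $J_E$ is convex on some open ball of $H$ contained in $\mathcal P$.*

*In that case $J_E=J_M$.*

*Proof.* By (2.3), condition (i) gives $J_E=J_M$, and hence (ii). Clearly (ii) implies (iii) and (iv). Under (iii) or (iv), apply Lemma 6.1 with $\Phi_1$ constant and $\Phi_2(p)=b(\bar z,p)$. By (6.1), $\operatorname{div}\bar z=\operatorname{div}w=\lambda\operatorname{div}u=0$. □

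**Theorem 6.2.** *For any admissible spaces $\mathbb V,\mathbb Q$, any $\gamma\ge0$, and any data, $J_O$ satisfies none of (a)–(d) of Theorem 5.1 on any ball.*

*Suppose in addition that $H^1\subset\mathbb V$ is compact, and that either $\gamma=0$ or $Q\subset\mathbb Q$ is compact. Then, for $H$ as in Theorem 5.2, $J_O$ is convex on no open ball of $H$ contained in $\mathcal P$.*

*Proof.* If either assertion fails, Lemma 6.1 gives $w(\ell)=\lambda(\ell)u(\ell)$ on a ball. By (6.1) and (2.1),

$$(u(\ell)-\bar z,v)_{\mathbb V}=\lambda(\ell)f(v)\quad\text{for every }v\in V_0.$$

The map $y\mapsto(y,\cdot)_{\mathbb V}$ from $V_0$ to $V_0^*$ is injective. So all the differences $u(\ell)-u(\ell')$, with $\ell,\ell'$ in this ball, lie on one line. By analyticity, the same is true on $\mathcal P$. Differentiating at $\ell=1$, we find that all the fields $G_1(he(1))$, $h\in L^\infty$, are multiples of a single field. This contradicts Lemma 3.3. □

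**Remark 6.1.** No $L^2$ penalty makes the EOLS convex for data that are not divergence free. A penalty in a Hilbert space $H\subset L^\infty$, as in [2], does. With $w$ as in the proof of Theorem 6.1 and $y=\operatorname{dev}\varepsilon(w)$, we have $W=-\frac12e-y$. On a ball $A$, (2.6) gives

$$D^2J_E(h,h)=\langle G(he+hy),he+hy\rangle-\langle G(hy),hy\rangle\ge-C\|\operatorname{div}\bar z\|_{L^2}^2\|h\|_\infty^2 .$$

Hence $J_E+\kappa\|\cdot\|_H^2$ is convex on $A\cap H$ once $\kappa\ge C'\|\operatorname{div}\bar z\|_{L^2}^2$, with $C'$ independent of the data.
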